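# Improper Learning Beyond the Refutation Threshold

Claude

*Autonomous unpublished manuscript*

We determine how the accuracy of efficient improper learning can depend on the accuracy of the best concept, for a fixed distribution and any constant number $k$ of labels. This dependence is a curve whose left endpoint is the refutation threshold. We prove that the curve is always an upper envelope of explicit piecewise linear functions. If one-way functions secure against polynomial-size circuits exist, then every such envelope occurs. For two labels, we deduce that an excess error achieved at one noise level, by a learner that beats random guessing, can be achieved at all lower levels up to an inverse polynomial. For $k$ labels, we obtain a nonlinear conversion from refutation to learning, which is optimal under the same assumption.

## 1 Introduction

Kothari and Livni [2] showed that agnostic learning on a fixed distribution is equivalent to refutation, the task of telling correlated labels from random ones. Vadhan [3] proved a distribution-free analogue for realizable learning. Nimavat [1] identified the constant in the agnostic case: refutation at correlation $\delta$ corresponds to learning with excess error $\delta/2$.

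This equivalence concerns one number, the worst excess error over all noise levels. Yet a class can behave very differently at different noise levels. Parities are easy without noise, and are believed to be hard with any constant amount. In this note we ask about the whole dependence. *Which trade-offs between noise and efficiently achievable accuracy can a concept class have?*

We answer this for every constant number of labels. One half of the answer is a boosting algorithm that combines learners designed for different noise levels. The other half is a cryptographic construction showing that this algorithm extracts everything that follows from their guarantees, even if non-black-box reductions are allowed. Section 4 gives explicit consequences and compares them with earlier work.

## 2 Preliminaries

Fix a constant $k\ge2$, a nonempty class $\mathcal C$ of functions $\{\pm1\}^n\to[k]$, and a distribution $\mathcal D$ on $\{\pm1\}^n$. *Efficient* algorithms are randomized, run in time $\mathrm{poly}(n)$, and must be correct for all large $n$. Hypotheses are circuits. A randomized hypothesis can be made deterministic at inverse polynomial loss, by trying many settings of its coins on fresh examples. One-way functions are always taken to be secure against polynomial-size circuits.

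**Definition 1** *An* extension *of $\mathcal D$ is a distribution $P$ on $\{\pm1\}^n\times[k]$ with first marginal $\mathcal D$. We write*
$$\mathsf{acc}_P(h)=\Pr_{(x,y)\sim P}[h(x)=y],\qquad \mathsf{acc}^*_P=\max_{c\in\mathcal C}\mathsf{acc}_P(c),\qquad \mathsf{cor}^*_P=k\cdot\mathsf{acc}^*_P-1 .$$

**Definition 2** *Let $\ell\in[1/k,1]$ and $A\in[0,1]$. The class is $(A,\ell)$-*learnable* if an efficient algorithm, given examples from any extension with $\mathsf{acc}^*_P\ge A$, outputs with probability at least $3/4$ a hypothesis of accuracy at least $\ell+1/\mathrm{poly}(n)$. The* threshold curve *$T(\ell)$ is the infimum of the constants $A$ for which this holds, or $1$ if there are none.*

Thus $T(\ell)$ says how good the best concept must be before we can beat accuracy $\ell$. Clearly $T$ is nondecreasing. Also $T(\ell)\ge\ell$. Indeed, if the label is $c(x)$ with probability $\ell$ and is otherwise uniform on the other labels, then no hypothesis beats $\ell$.

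**Definition 3** *The class is $\delta$-*refutable* if an efficient algorithm, given examples from an extension, accepts with probability at least $2/3$ when $\mathsf{cor}^*_P\ge\delta$, and with probability at most $1/3$ when the labels are uniform and independent of $x$.*

The left endpoint of $T$ is the refutation threshold. This follows from Yao's hybrid argument [4], as in [1, 2, 3].

**Fact 2.1** *For $0<\delta\le k-1$, the class is $\delta$-refutable iff it is $\big(\frac{1+\delta}k,\frac1k\big)$-learnable.*

**Proof:** A learner gives a refuter by testing its hypothesis on fresh examples. Conversely, take a refuter that uses $m$ examples. Choose $i\in[m]$ uniformly. Give the refuter true examples before position $i$, the pair $(x,b)$ at position $i$, and uniformly relabelled examples afterwards. Let $W(x,b)$ indicate acceptance. For uniform $b$, telescoping gives $\mathbf E[W(x,y)-W(x,b)]\ge1/(3m)$.

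Predict a uniform $b$ if $W(x,b)=1$, and a fresh uniform label otherwise. The expected accuracy is at least $1/k+1/(3km)$. Repeat polynomially many times and keep the best predictor on fresh examples. □

We next define the pieces from which threshold curves are built.

**Definition 4** *A* profile *$\pi=(w,\sigma)$ consists of a probability vector $w$ on $[k]$ and numbers $\sigma_j\in[1,j]$ for $j\in[k]$. For $\ell\ge1/k$, set*
$$T_\pi(\ell)=\max\Big\{\sum_j w_j\sigma_j\lambda_j\ :\ \tfrac1k\le\lambda_j\le\tfrac1j,\ \ \sum_jw_j\lambda_j\le\ell\Big\}.$$
*We write $a_\pi=\sum_jw_j/j$ and $A_\pi=\sum_jw_j\sigma_j/j$.*

To read this, imagine that on a $w_j$ fraction of the domain the label looks uniform on a known list of $j$ labels. There, the concept is $\sigma_j$ times as accurate as a guess from the list. Noise that moves labels off the list lowers the accuracy of guessing to $\lambda_j$, and that of the concept to $\sigma_j\lambda_j$. A *trivial* profile has $w_1=1$, so that $T_\pi(\ell)=\min(\ell,1)$.

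**Fact 2.2** *Let $\pi$ be a profile.*

*(a) $T_\pi$ is nondecreasing, $T_\pi(1/k)=\frac1k\sum_jw_j\sigma_j$, and $T_\pi(\ell)=A_\pi\le1$ for $\ell\ge a_\pi$.*

*(b) For $j\in[k-1]$, $T_\pi$ is $j$-Lipschitz on $[\frac1{j+1},\infty)$. In particular, it is $(k-1)$-Lipschitz.*

*(c) If the entries of $\pi$ and $\pi'$ differ by at most $\xi$, then $|T_\pi-T_{\pi'}|\le2k^2\xi$.*

**Proof:** The maximization is a fractional knapsack problem. It is solved by starting with every $\lambda_i=1/k$ and raising the coordinates in order of decreasing $\sigma_i$. This gives (a).

A coordinate with $\sigma_i>j$ has $i\ge j+1$. Hence all such coordinates are fully raised by the time the budget reaches $1/(j+1)$, which gives (b).

For (c), replacing $\pi$ by $\pi'$ changes the budget used by a fixed $\lambda$ by at most $k\xi$, and its value by at most $(k+1)\xi$. Now apply (b). □

**Definition 5** *A function on $[1/k,1]$ is* admissible *if it equals $\sup_{\pi\in\mathcal F}T_\pi$ for some family $\mathcal F$ of profiles that contains a trivial one.*

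## 3 Main Result

**Theorem 3.1** *Let $k\ge2$ be constant. Every threshold curve is admissible. If one-way functions exist, then every admissible function is a threshold curve.*

We prove the two directions separately, in Sections 3.1 and 3.2.

**Lemma 3.2** *For every $\mathcal C$ and $\mathcal D$, the threshold curve is admissible.*

**Lemma 3.3** *If one-way functions exist, then every admissible function is the threshold curve of a class of polynomial-size circuits under the uniform distribution.*

Lemma 3.3 needs some assumption. If $\mathsf P=\mathsf{NP}$, then empirical risk minimization gives $T(\ell)=\ell$ for every class of polynomial-size circuits.

### 3.1 From Learners to Profiles — Proof of Lemma 3.2

The main step is a boosting algorithm. It falls short of the best concept only if some profile, consistent with all the given learners, accounts for the shortfall.

**Theorem 3.4 (Boosting)** *Suppose that $\mathcal C$ is $(A_i,\ell_i)$-learnable for $i=1,\dots,r$, where $r$ is constant, and let $\epsilon\ge1/\mathrm{poly}(n)$. There is an efficient algorithm that, on every extension $P$, outputs with high probability a hypothesis $h$ satisfying one of the following.*

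1. *$\mathsf{acc}_P(h)\ge\mathsf{acc}^*_P-\epsilon$.*
2. *Some profile $\pi$ has $A_\pi=\mathsf{acc}^*_P$, $\ a_\pi\le\mathsf{acc}_P(h)+\epsilon$, and $T_\pi(\ell_i)<A_i$ for all $i$.*

We first deduce Lemma 3.2. Let $\mathcal F$ be the set of profiles with $T_\pi\le T$ on $[1/k,1]$. It contains the trivial profiles, so $S=\sup_{\pi\in\mathcal F}T_\pi$ is admissible, and $S\le T$.

Suppose that $S(\ell)<A<T(\ell)$ for some $\ell$ and $A$. Since $S$ is Lipschitz, there is a constant $\epsilon>0$ with $S(\ell+2\epsilon)<A$. In particular $\ell+2\epsilon<A$. The set
$$Z=\{\pi:\ T_\pi(\ell+2\epsilon)\ge A\}$$
is compact and disjoint from $\mathcal F$.

Each $\pi\in Z$ has $T(\ell')<T_\pi(\ell')\le1$ for some $\ell'$. So there is a learnable pair $(A',\ell')$ with $T_\pi(\ell')>A'$. This condition on $\pi$ is open, by Fact 2.2(c). Hence finitely many learnable pairs suffice for all of $Z$.

Apply Theorem 3.4 to these pairs, on an extension with $\mathsf{acc}^*_P\ge A$. In the first case, $\mathsf{acc}_P(h)>\ell+\epsilon$. In the second case $\pi\notin Z$, so $T_\pi(\ell+2\epsilon)<A\le A_\pi$. Then $a_\pi>\ell+2\epsilon$, and again $\mathsf{acc}_P(h)>\ell+\epsilon$. Thus $\mathcal C$ is $(A,\ell)$-learnable, which contradicts $A<T(\ell)$. So $T=S$.

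We now prove Theorem 3.4. We build a predictor that passes a family of tests, by the potential argument of Trevisan, Tulsiani and Vadhan [8]. As in work on outcome indistinguishability [9, 10], the tests depend on the predictor itself. Our contribution is the choice of tests.

**Lists.** Let $p(x)$ be a probability vector on $[k]$ for each $x$. Sort its entries as $p_{(1)}\ge\dots\ge p_{(k)}$, breaking ties by label, and put $p_{(k+1)}=0$. Let $L_j(x)$ consist of the first $j$ labels, and let $h_p(x)$ be the first label.

Given $(x,y)$, where $y$ has rank $i$, draw a *list size* $J$ by
$$\Pr[J=j\mid x,y]=\frac{p_{(j)}-p_{(j+1)}}{p_{(i)}}\qquad(i\le j\le k).$$
If $p_{(i)}=0$, set $J=k$.

Let $\tilde P$ be the extension in which $y\sim p(x)$. Under $\tilde P$, given $x$, each pair $(j,y)$ with $y\in L_j(x)$ has probability $p_{(j)}-p_{(j+1)}$. So given $x$ and $J=j$, the label is uniform on $L_j(x)$. Write $w_j=\Pr_P[J=j]$ and $\tilde w_j=\Pr_{\tilde P}[J=j]$. Then
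$$\mathsf{acc}_{\tilde P}(h_p)=\sum_j\tilde w_j/j.\tag{1}$$

**Channels.** A *channel* $K$ is specified by a set $B\subseteq[k]$, a number $\phi\in[0,1]$, and numbers $\mu_j\in[1/k,1/j]$ with $\mu_j=1/k$ for $j\in B$. Given $(x,y)$, it draws $J$. With probability $\phi$ it leaves the label unchanged. Otherwise it acts as follows.

- If $J\in B$, it outputs a uniform label.
- If $J\notin B$, it keeps $y$ with probability $J\mu_J$, and otherwise outputs a uniform label outside $L_J(x)$. For $J=k$ it always keeps $y$.

Relabelling by $K$ turns $P$ and $\tilde P$ into extensions $P_K$ and $\tilde P_K$. Put
$$\lambda_j^K=\phi/j+(1-\phi)\mu_j .$$

**Claim 3.5** *Every hypothesis $g$ has $\mathsf{acc}_{\tilde P_K}(g)\le\sum_j\tilde w_j\lambda_j^K$.*

**Proof:** Condition on $x$ and $J=j$. An unchanged label takes each value with probability at most $1/j$. In the other branch, each value has probability at most $\mu_j$. This is immediate if $j\in B$ or if the value lies in $L_j(x)$. Any remaining value has probability $(1-j\mu_j)/(k-j)$, which is at most $\mu_j$ because $\mu_j\ge1/k$. □

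Let $N$ be a multiple of $k!$. A *grid channel* is one in which $\phi$ and all $\mu_j$ are multiples of $1/N$. The next claim says that grid channels preserve as much of the concept's accuracy as a profile does. We prove it at the end of this subsection.

**Claim 3.6** *Suppose that $\mathsf{acc}^*_P>\sum_jw_j/j$. Then there is a profile $\pi=(w,\sigma)$ with $A_\pi=\mathsf{acc}^*_P$ such that, for every $\ell\ge 1/k$, some grid channel $K$ satisfies*
$$\mathsf{acc}^*_{P_K}\ge T_\pi(\ell)\qquad\text{and}\qquad\sum_jw_j\lambda_j^K\le\ell+2/N .$$

**The algorithm.** Let $\gamma=1/\mathrm{poly}(n)$ be such that, for every $i$, learner $i$ achieves accuracy $\ell_i+\gamma$ under its promise. Set $\xi=\min(\epsilon,\gamma)/(10k)$ and $N=k!\lceil1/\xi\rceil$. There are polynomially many grid channels.

Start with $p(x)$ concentrated on label $1$. In each round, run every learner $n$ times on fresh examples from $P_K$, for every grid channel $K$. Discard runs that exceed the learner's time bound or do not output a circuit. Form the following tests $f(x,y)\in[0,1]$:

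- $\mathbf 1[y=h_p(x)]$;
- $\Pr[J=j\mid x,y]$, for each $j\in[k]$;
- $\Pr[K\text{ outputs }g(x)\mid x,y]$, for each hypothesis $g$ obtained from $P_K$.

Estimate each gap $\mathbf E_Pf-\mathbf E_{\tilde P}f$ to within $\xi/4$, using fresh examples. If all estimates are less than $3\xi/4$ in absolute value, output $h_p$. Otherwise we have found a test whose gap is at least $\xi/2$, after replacing $f$ by $1-f$ if necessary. Replace $p(x)$ by the Euclidean projection of $p(x)+\frac\xi{2k}f(x,\cdot)$ onto the simplex, and start the next round.

**Running time.** Let $p^*(x)$ be the law of $y$ given $x$ under $P$. The potential $\mathbf E\|p^*(x)-p(x)\|_2^2$ lies in $[0,2]$. Projection cannot increase it, so each update decreases it by at least
$$2\cdot\frac\xi{2k}\cdot\frac\xi2-k\Big(\frac\xi{2k}\Big)^2=\frac{\xi^2}{4k}.$$
We round $p(x)$ within the simplex to $n$ bits after each update, which changes the potential negligibly. There are therefore $O(k/\xi^2)$ rounds.

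The new value of $p(x)$ is computed from the old value and at most one value $g(x)$. So the circuit for $p$ grows by a fixed polynomial amount per round. With high probability, all estimates are accurate, and some run succeeds whenever a learner's promise holds.

**Correctness.** At termination every gap is at most $\xi$ in absolute value. Hence $|w_j-\tilde w_j|\le\xi$, and (1) gives
$$\mathsf{acc}_P(h_p)\ge\sum_jw_j/j-(k+1)\xi\ge\sum_jw_j/j-\epsilon .$$
If $\mathsf{acc}^*_P\le\sum_jw_j/j$, the first case of the theorem holds. Otherwise take $\pi$ from Claim 3.6. It remains to show that $T_\pi(\ell_i)<A_i$ for every $i$.

Suppose that this fails for some $i$, and take the channel $K$ that Claim 3.6 gives for $\ell_i$. Then $\mathsf{acc}^*_{P_K}\ge A_i$, so the last round produced a hypothesis $g$ with $\mathsf{acc}_{P_K}(g)\ge\ell_i+\gamma$. By Claim 3.5,
$$\mathsf{acc}_{\tilde P_K}(g)\le\sum_jw_j\lambda_j^K+k\xi\le\ell_i+(k+2)\xi .$$
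The test formed from $g$ thus has gap greater than $\xi$, a contradiction. This proves Theorem 3.4. □

**Proof of Claim 3.6.** Let $c$ be a best concept. Put $\sigma_j^\circ=j\Pr_P[c(x)=y\mid J=j]\in[0,j]$, with $\sigma_j^\circ=1$ if $w_j=0$. Then $\sum_jw_j\sigma_j^\circ/j=\mathsf{acc}^*_P$.

Some of these numbers may be less than $1$, so we adjust them. Let $B=\{j:\sigma_j^\circ<1\}$. Set $\sigma_j=1$ for $j\in B$, and $\sigma_j=1+\tau(\sigma_j^\circ-1)$ for $j\notin B$. At $\tau=0$ we have $A_\pi<\mathsf{acc}^*_P$, and at $\tau=1$ we have $A_\pi\ge\mathsf{acc}^*_P$. Choose $\tau\in[0,1]$ giving equality. Then $\pi$ is a profile, and $\sigma_j\le\sigma_j^\circ$ for $j\notin B$.

For every channel $K$ with this set $B$,
$$\mathsf{acc}_{P_K}(c)\ \ge\ \phi A_\pi+(1-\phi)\Big(\sum_{j\in B}\frac{w_j}k+\sum_{j\notin B}w_j\sigma_j^\circ\mu_j\Big)\ \ge\ \sum_jw_j\sigma_j\lambda_j^K .$$

The coordinates in $B$ have the smallest possible $\sigma_j$. So the knapsack problem defining $T_\pi(\ell)$ has an optimum that raises them last, and all in the same proportion. This optimum equals $\lambda^K$ for a channel with set $B$: either $\phi=0$, or $\mu_j=1/j$ for all $j\notin B$. Round $\phi$ and the $\mu_j$ up to the grid. No $\lambda_j^K$ decreases, and none increases by more than $2/N$. □

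### 3.2 From Profiles to Concept Classes — Proof of Lemma 3.3

We use pseudorandom concepts that carry an encoding of their own key. Hiding a key in the labels by means of a code goes back to Decatur, Goldreich and Ron [13], and was used to separate noise models in [14]. Here the codeword also decides *where* the concept is pseudorandom. Noise that favours those places therefore reveals the key.

We need two published results.

- One-way functions yield a pseudorandom function family $F_\kappa:\{\pm1\}^n\to\mathbb Z_{k!}$ with keys $\kappa\in\{0,1\}^n$ [15, 16]. For uniform $\kappa$, no polynomial-size oracle circuit distinguishes $F_\kappa$ from a random function with non-negligible advantage.
- Given a set $Y\subseteq\mathbb F_q^2$, one can list in time $\mathrm{poly}(n,q)$ all polynomials of degree less than $n$ whose graphs contain more than $\sqrt{n|Y|}$ points of $Y$ [17].

**The class.** Let $q$ be the least power of two with $q\ge n^2$. Read the first $4\log_2q$ bits of $x$ as $(b,\alpha,\beta,\beta')\in\mathbb F_q^4$. We call this tuple the *cell* of $x$, and $b$ its *block*. Regard a key $\kappa$ as a polynomial of degree less than $n$ over $\mathbb F_q$, and define
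$$z_\kappa(x)=\beta\,\kappa(\alpha)+\beta'.$$
This value is constant on each cell and uniform on each block.

A *layout* consists of a map $\mathrm{type}:\mathbb F_q\to[k]$ and maps $m_j:\mathbb F_q\to[j]\cup\{*\}$ for $j\in[k]$. We require each preimage to be an interval in a fixed ordering of $\mathbb F_q$, so there are only $\mathrm{poly}(n)$ layouts.

Write $u_j(x)=1+(F_\kappa(x)\bmod j)$. A layout and a key define a concept as follows. With $j=\mathrm{type}(b)$,
$$c(x)=\begin{cases}u_j(x)&\text{if }m_j(z_\kappa(x))=*,\\ m_j(z_\kappa(x))&\text{otherwise.}\end{cases}$$
Let $M_j(z)=[j]$ if $m_j(z)=*$, and $M_j(z)=\{m_j(z)\}$ otherwise. Then $c(x)\in M_j(z_\kappa(x))$. For $y\in[j]$, put $\nu_j(y)=\Pr_z[y\in M_j(z)]$.

For a profile $\pi$, let $\theta_1=0$ and $\theta_j=(\sigma_j-1)/(j-1)$ for $j\geq2$. Fix a layout with the following proportions, each correct to within $1/q$. A $w_j$ fraction of the blocks have type $j$. The map $m_j$ takes the value $*$ with frequency $\theta_j$, and each other value with frequency $(1-\theta_j)/j$. Then
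$$|\nu_j(y)-\sigma_j/j|\le2/q .\tag{2}$$
Call the resulting concepts $c_{\pi,\kappa}$.

Given an admissible function $S=\sup_{\pi\in\mathcal F}T_\pi$, let $\mathcal C=\{c_{\pi,\kappa}:\pi\in\mathcal F,\ \kappa\in\{0,1\}^n\}$. The following two claims show that its threshold curve $T$ equals $S$.

**Claim 3.7** *$T\ge S$.*

**Proof:** Fix $\pi\in\mathcal F$ and $A<T_\pi(\ell)$. Choose a feasible $\lambda$ with $\sum_jw_j\sigma_j\lambda_j>A$, such that either $\sum_jw_j\lambda_j<\ell$ or all $\lambda_j=1/k$. In both cases $\mathbf E_b\,\lambda_{\mathrm{type}(b)}\le\ell$ for large $n$.

Label a point in a block of type $j$ by $u_j(x)$ with probability $j\lambda_j$, and otherwise by a uniform element of $[k]\setminus[j]$. Call this extension $P_\kappa$. It can be sampled with oracle access to $F_\kappa$ alone.

For all but a negligible fraction of keys, the law of $F_\kappa(x)$ on every cell is within $1/n$ of uniform. Otherwise, sampling the $q^4$ cells would distinguish $F_\kappa$ from a random function. Moreover, $c_{\pi,\kappa}(x)=u_j(x)$ exactly when $u_j(x)\in M_j(z_\kappa(x))$. For these keys, (2) gives
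$$\mathsf{acc}_{P_\kappa}(c_{\pi,\kappa})\ge\sum_jw_j\cdot j\lambda_j\cdot\frac{\sigma_j}j-o(1)\ge A .$$
An $(A,\ell)$-learner would thus reach accuracy $\ell+1/\mathrm{poly}(n)$ with probability at least $3/4-o(1)$, and fresh examples would confirm this.

Now replace $F_\kappa$ by a random function. Except with negligible probability, all sampled points are distinct. The training and test examples are therefore statistically close to independent draws from an extension in which each label has probability at most $\lambda_{\mathrm{type}(b)}$ given $x$. No hypothesis beats $\ell$ on that extension. So an $(A,\ell)$-learner would break the pseudorandom function. □

**Claim 3.8** *$T\le S$.*

**Proof:** Let $S(\ell)<A\le1$, and fix a positive constant $\zeta<(A-S(\ell))/(10k)$. Let $p(y\mid b,\alpha,\beta,\beta')$ be the law of the label on a cell, and let $p_b(y)$ be its average over block $b$.

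The learner estimates every cell probability to within $\zeta$ by its empirical frequency $\hat p$. Its first candidate $h_0$ predicts the label of largest estimated probability in each block. Thus $\mathsf{acc}_P(h_0)\ge\mathbf E_b\max_yp_b(y)-2\zeta$.

Next it tries to decode a key. For every layout, every block $b$, and every $y\in[j]$ where $j=\mathrm{type}(b)$, it sets $\psi(z)=\mathbf 1[y\in M_j(z)]-\nu_j(y)$ and computes
$$R(\alpha,e)=\mathbf E_{\beta,\beta'}\big[\psi(\beta e+\beta')\,\hat p(y\mid b,\alpha,\beta,\beta')\big],\qquad Y=\{(\alpha,e)\in\mathbb F_q^2:R(\alpha,e)\ge\zeta\}.$$
For $e\ne e'$, the values $\beta e+\beta'$ and $\beta e'+\beta'$ are independent and uniform. So the functions $(\beta,\beta')\mapsto\psi(\beta e+\beta')$ are pairwise orthogonal, with norm at most $1$. Bessel's inequality gives $\sum_eR(\alpha,e)^2\le1$, and hence $|Y|\le q/\zeta^2$.

For large $n$ we have $\zeta q>\sqrt{n|Y|}$. The learner can therefore list all keys whose graphs meet $Y$ in at least $\zeta q$ points. It adds their concepts, with the current layout, to its candidates. Finally it uses fresh examples to select a candidate $h$ whose accuracy is within $\zeta$ of the best candidate's.

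Suppose that $c=c_{\pi,\kappa}\in\mathcal C$ has accuracy at least $A$, but $\mathsf{acc}_P(h)\le\ell+\zeta$. Consider the layout of $\pi$.

If $\mathbf E_\alpha R(\alpha,\kappa(\alpha))\ge2\zeta$ for some $b$ and $y$, then the graph of $\kappa$ meets $Y$ in at least $\zeta q$ points, because $R\le1$. Then $c$ is a candidate, so $A\le\ell+2\zeta\le S(\ell)+2\zeta$. This contradicts the choice of $\zeta$.

So all these averages are less than $2\zeta$. For a block $b$ of type $j$, put
$$\lambda_b=\max\Big(\frac1k,\ \frac1j\sum_{y\in[j]}p_b(y)\Big)\in\Big[\frac1k,\frac1j\Big].$$
Since $c(x)\in M_j(z_\kappa(x))$, the accuracy of $c$ on this block is at most
$$\sum_{y\in[j]}\mathbf E\big[\mathbf 1[y\in M_j(z_\kappa)]\;p(y\mid b,\alpha,\beta,\beta')\big]\le\sum_{y\in[j]}\big(\nu_j(y)p_b(y)+4\zeta\big)\le\sigma_j\lambda_b+5k\zeta ,$$
where the last step uses (2). Also $\lambda_b\le\max_yp_b(y)$, so $\mathbf E_b\lambda_b\le\mathsf{acc}_P(h_0)+2\zeta\le\ell+4\zeta$.

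Average $\lambda_b$ over the blocks of each type. This gives a feasible point, with budget $\ell+4\zeta$, for a profile within $1/q$ of $\pi$. By Fact 2.2, for large $n$,
$$A\le T_\pi(\ell+4\zeta)+6k\zeta\le S(\ell)+10k\zeta ,$$
which is again a contradiction. Hence $\mathcal C$ is $(A,\ell)$-learnable. □

## 4 Consequences for Boosting and Refutation

For two labels, the agnostic boosting theorem of Kalai, Mansour and Verbin [5] was made distribution-specific by Feldman [6] and by Kalai and Kanade [7]. In our notation it says that $T(\ell)-\ell\le T(1/2)-1/2$, and this is the inequality behind [1]. Feldman also relates it to Holenstein's hard-core lemma [18]. In the other direction, Casacuberta, Gopalan, Kanade and Reingold [12] use pseudorandom functions to show that the threshold of a weak agnostic learner cannot in general be lowered. The recent work [11] proves that agnostic learning is equivalent to constructing a predictor that the class cannot distinguish from the true labels. To our knowledge, the shape of the whole curve has not been studied.

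For two labels, Theorem 3.1 takes a simple form.

**Corollary 4.1** *Let $k=2$. Every threshold curve is nondecreasing, has $T(1)=1$, and has $T(\ell)-\ell$ nonincreasing. If one-way functions exist, then every function on $[1/2,1]$ with these three properties is a threshold curve.*

**Proof:** Admissible functions have these properties, by Fact 2.2. Conversely, the properties imply $\ell\le T(\ell)\le1$. For each $\ell_0<1$, take the profile with
$$w_2=2(1-\ell_0),\qquad\sigma_2=1+\frac{T(\ell_0)-\ell_0}{1-\ell_0}.$$
Its curve is $T(\ell_0)-\max(\ell_0-\ell,0)$, which lies below $T$ and touches it at $\ell_0$. Adding a trivial profile shows that $T$ is admissible. □

The monotonicity comes with an algorithm of inverse polynomial precision. With more labels, the rate changes at the accuracies $1/2,1/3,\dots$

**Corollary 4.2** *Suppose that $\mathcal C$ is $(A,\ell)$-learnable, where $\ell\ge1/(j+1)$ and $j\in[k-1]$. For every $\epsilon\ge1/\mathrm{poly}(n)$, an efficient learner achieves accuracy*
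$$\ell+\frac{\mathsf{acc}^*_P-A}j-\epsilon$$
*on every extension with $\mathsf{acc}^*_P\ge A$.*

**Proof:** Apply Theorem 3.4 to the pair $(A,\ell)$. The first case suffices, since $A\ge\ell$. In the second case, $T_\pi(\ell)<A\le\mathsf{acc}^*_P=T_\pi(a_\pi)$. So $a_\pi>\ell$, and Fact 2.2(b) gives $\mathsf{acc}^*_P-A\le j(a_\pi-\ell)$. □

Take $k=2$ and write $\mathsf{opt}=1-\mathsf{acc}^*_P$. Suppose that a learner beats error $\eta+\Delta\le1/2$ by an inverse polynomial whenever $\mathsf{opt}\le\eta$. Then we obtain error $\mathsf{opt}+\Delta+\epsilon$ throughout that range. Simply adding uniform noise until $\mathsf{opt}$ reaches $\eta$ would multiply $\Delta$ by $(1-2\,\mathsf{opt})/(1-2\eta)$. The theorem of [6, 7] is the endpoint $\eta+\Delta=1/2$.

We now turn to refutation with $k$ labels. Lists of labels are a familiar tool in distribution-free realizable multiclass boosting [19, 20]. The agnostic multiclass booster of Raman and Tewari [21] assumes a learner that recovers a fixed fraction of the optimal gain at every noise level. A refuter supplies only an inverse polynomial advantage above a single threshold. The next result says exactly how much that is worth. Let $G:[1,k]\to[0,1]$ equal $1/s$ at each integer $s$, and be linear between consecutive integers.

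**Corollary 4.3** *Suppose that $\mathcal C$ is $\delta$-refutable, where $\delta>0$, and let $\epsilon\ge1/\mathrm{poly}(n)$. On every extension with $\mathsf{cor}^*_P=(k-1)\rho\ge\delta$, an efficient learner achieves accuracy*
$$\frac{1-\rho}k+\rho\,G\Big(1+\frac\delta\rho\Big)-\epsilon .$$
*If one-way functions exist, this is optimal. For all constants $\rho<1$, $0<\delta<(k-1)\rho$ and $\epsilon>0$, there is a $\delta$-refutable class for which no efficient learner achieves this accuracy, with $+\epsilon$ in place of $-\epsilon$, whenever $\mathsf{cor}^*_P\ge(k-1)\rho$.*

**Proof:** Use Fact 2.1 and Theorem 3.4. The first case suffices, since $\mathsf{acc}^*_P=(1-\rho)/k+\rho$ and $G\le1$. In the second case, $\sum_jw_j\sigma_j\le1+\delta$.

Let $s=1+\delta/\rho$, and choose $t\in[k-1]$ with $t\le s\le t+1$. For all $j\in[k]$ and $\sigma\in[1,j]$, we have
$$\frac1j\ \ge\ \frac1k+\Big(\frac2{t+1}-\frac1k\Big)\frac{\sigma/j-1/k}{1-1/k}-\frac{\sigma-1}{t(t+1)} .$$
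This is linear in $\sigma$, so it suffices to check the endpoints. At $\sigma=1$ it follows from $2/(t+1)\le1$. At $\sigma=j$ it is equivalent to $(j-t)(j-t-1)\ge0$, which holds for integers. Averaging with weights $w_j$ gives
$$a_\pi\ \ge\ \frac{1-\rho}k+\rho\,\frac{2t+1-s}{t(t+1)}\ =\ \frac{1-\rho}k+\rho\,G(s).$$

For optimality, put mass $1-\rho$ on $(j,\sigma)=(k,1)$. Split mass $\rho$ between $(t,t)$ and $(t+1,t+1)$ so that the mean of $\sigma$ on this part is $s$. If $t+1=k$, merge the two parts with $j=k$ by averaging $\sigma$. This profile has
$$T_\pi(1/k)=\frac{1+\delta}k,\qquad A_\pi=\frac{1-\rho}k+\rho,\qquad a_\pi=\frac{1-\rho}k+\rho\,G(s).$$
Construct it with a slightly smaller $\delta$ and a slightly larger $\rho$, so that $a_\pi$ changes by less than $\epsilon$. Then apply Lemma 3.3 to this profile together with a trivial one. □

When $\delta\le\rho$, the excess error in Corollary 4.3 is $\delta/2+\epsilon$ for every $k$. For $k=2$ this is the only regime, and we recover the constant of [1]. For larger $k$ the bound is nonlinear. For example, take $\delta=1$ and $k$ large, so that the refuter detects twice the accuracy of guessing. A perfect concept then yields accuracy about $1/2$, while a concept of accuracy $1/2$ yields about $1/6$.

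Finally, Corollary 4.1 describes binary curves by comparing two points at a time. With four labels this no longer suffices, because two learners together can imply more than either does alone.

**Corollary 4.4** *Let $k=4$, and let $\epsilon>0$ be a small enough constant. Every class that is both $(\frac{60}{128}+\epsilon,\frac14)$-learnable and $(\frac{71}{128}+\epsilon,\frac9{32})$-learnable is $(\frac58-\epsilon,\frac5{16})$-learnable. If one-way functions exist, neither hypothesis suffices alone.*

**Proof:** For the second statement, apply Lemma 3.3 to each of the following profiles together with a trivial one.

| $w$ | $\sigma$ | $T_\pi(1/4)$ | $T_\pi(9/32)$ | $T_\pi(5/16)$ |
|---|---|---|---|---|
| $(0,\frac18,\frac38,\frac12)$ | $(1,2,3,1)$ | $60/128$ | $72/128$ | $5/8$ |
| $(0,0,\frac34,\frac14)$ | $(1,1,\frac94,1)$ | $62/128$ | $71/128$ | $5/8$ |

Suppose that the first statement fails for arbitrarily small $\epsilon$. By Lemma 3.2 and compactness, some profile has
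$$T_\pi(1/4)\le60/128,\qquad T_\pi(9/32)\le71/128,\qquad T_\pi(5/16)\ge5/8 .$$
Let $\lambda$ be optimal at budget $5/16$. On each rectangle $[1,j]\times[1/4,1/j]$, checking the corners proves the bilinear inequality
$$10\sigma_j\lambda_j\le18\lambda_j+3\sigma_j-5 .$$
Equality holds only when $(\sigma_j,\lambda_j)$ is $(1,1/4)$, $(2,1/2)$ or $(3,1/3)$.

After averaging with weights $w_j$, the left side is at least $25/4$ and the right side is at most $25/4$. So only those three points have positive weight, and $\sum_jw_j\sigma_j\lambda_j=5/8$ and $\sum_jw_j\sigma_j=15/8$. These equations force weight $3/8$ on $(3,1/3)$. Raising only that coordinate gives $T_\pi(9/32)\ge72/128$, a contradiction. □

## 5 Conclusion

The equivalence between learning and refutation describes one endpoint of a curve. For a fixed distribution and a constant number of labels, we have found constraints that every such curve obeys. Assuming one-way functions, there are no others.

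Our booster enumerates channels, so its running time is exponential in $k$. It would be useful to make it polynomial. It would also be interesting to classify the curves for losses other than misclassification.
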